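# The Exact Minimax Tracking Error in Time-varying Constrained Convex Optimization, Attained by a Corrected Proximal-ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely an online method can follow the solution of a strongly convex, nonsmooth, linearly constrained problem whose data change at every step. The online proximal-ADMM of Zhang, Dall'Anese and Hong tracks a perturbed solution. We add a correction step and bound the distance to the true solution directly. The resulting root-mean-square error is the root of an explicit scalar equation. We prove that it is exactly minimax optimal, for all values of the problem constants, among deterministic and randomized methods that make one gradient and one proximal evaluation of the current cost per step. When the multipliers are only assumed bounded, the same number is the exact minimax peak error. No condition is imposed on the rank or on the variation of the constraint matrices.

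## I. Introduction

We consider the sequence of problems

$$
\text{(P1)}\qquad \min_{x\in\mathcal X_k,\;y\in\mathcal Y_k}\ f_k(x)+g_k(y)\quad\text{s.t.}\quad A_kx+B_ky=b_k,\qquad k=0,1,2,\dots
$$

The costs are strongly convex and possibly nonsmooth, and the sets are closed and convex. A new problem arrives every $\tau$ seconds, which leaves time for about one iteration. Such models arise in power grids, communication networks and signal processing [2].

Early tracking bounds for ADMM rely on a contraction, obtained from smoothness and rank conditions [3], [4]. Regularizing the dual variable [5] yields a contraction at the price of a bias [6], [7]. The closest work is that of Zhang, Dall'Anese and Hong [1], who treat (P1) without smoothness or rank conditions. Their main theorem gives linear convergence to a neighborhood of a *perturbed* Karush–Kuhn–Tucker (KKT) point. The radius is the drift of that point divided by a number $\delta\le\beta\gamma$, where $\beta$ is the dual step and $\gamma$ the perturbation. The perturbed point is within $O(\sqrt\gamma)$ of the solution. Tang et al. [8] bound the distance to a true KKT trajectory, also for nonconvex problems, by a drift term plus a bias term. Vaquero and Cortés [9] give drift and bias bounds in continuous time. These works do not determine the smallest achievable error.

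More is known without coupling constraints. Madden, Becker and Dall'Anese [10] obtain upper and lower tracking bounds that agree up to a constant factor, and Kamijima, Marumo and Takeda [11] accelerate tracking without strong convexity. For static strongly convex problems, accelerated splitting methods appear in [12], [13], lower bounds in [14], and the optimal leading constant for two proximal oracles in [15].

The contributions of this paper are the following.

- We develop a corrected proximal-ADMM and bound its distance to the true solution. The constraint data may change arbitrarily.
- We prove a lower bound that equals the upper bound. For example, suppose that the whole cost is $\mu$-strongly convex and handled by its proximal map, $\|[A_k\ B_k]\|\le a$, the multipliers have norm at most $M$, and the solution moves by at most $\sigma$ per step. The minimax error $\epsilon$ is then given by
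$$
\frac1{\epsilon^2}-\frac1{(\epsilon+\sigma)^2}=\frac{4\mu^2}{a^2M^2}.
$$
- We determine exactly how the root-mean-square (RMS) error changes when a smooth part of the cost is linearized and when the multipliers move slowly. In the purely proximal case we also treat several iterations per sample.

| | Multipliers only bounded | Multiplier drift $O(\tau)$ | Minimax lower bound |
|---|---|---|---|
| Proximal-ADMM [1] | $O(\tau^{1/5})$ | $O(\tau^{1/3})$ | no |
| Primal-dual method [8] | not covered | $O(\tau^{1/3})$ | no |
| This paper, peak error | $\Theta(\tau^{1/3})$, exact value | $\Theta(\tau^{1/2})$ | yes |
| This paper, RMS error | $\Theta(\tau^{1/3})$, exact value | $\Theta(\tau^{2/3})$, exact value | yes |

*Table I. Distance to the true solution when it drifts by $O(\tau)$ per step. The first two rows are obtained by balancing drift and bias in the cited analyses; see Remark 1.*

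Section II states the assumptions and Section III presents the algorithm. Section IV contains the results, and Section V illustrates them. The proofs are in the Appendix.

## II. Problem Formulation

Write $v=(x,y)$ and $K_k=[A_k\ B_k]$. We split the cost as $R_k(v)+F_k(v)$, where $R_k$ collects the nonsmooth terms and the indicators of $\mathcal X_k$ and $\mathcal Y_k$. Both parts are separable in $x$ and $y$. As usual, $\operatorname{prox}_{\alpha R}(v)=\arg\min_z\{R(z)+\|z-v\|^2/(2\alpha)\}$.

**Assumption 1.** For each $k$, the function $R_k$ is proper, closed and convex, $F_k$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\|K_k\|\le a$. Here $0<\mu\le L$ and $a>0$.

The case $L=\mu$ covers every $\mu$-strongly convex cost with an available proximal map: take $F_k=\frac\mu2\|\cdot\|^2$. In [1], strong convexity is required only of the sum $R_k+F_k$. Corollary 3 covers that setting.

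**Assumption 2.** There are pairs $(v_k^*,\lambda_k^*)$ with

$$
K_k^\top\lambda_k^*-\nabla F_k(v_k^*)\in\partial R_k(v_k^*),\qquad K_kv_k^*=b_k, \tag{1}
$$

and constants $M,\sigma>0$ and $\sigma_\lambda\in(0,\infty]$ such that

$$
\|\lambda_k^*\|\le M,\qquad \|v_k^*-v_{k-1}^*\|\le\sigma,\qquad \|\lambda_k^*-\lambda_{k-1}^*\|\le\sigma_\lambda .
$$

The value $\sigma_\lambda=\infty$ leaves the motion of the true multipliers unrestricted, as in [1]. The results depend on $\sigma_\lambda$ through the angle $\phi\in(0,\pi/2]$ defined by

$$
\cos\phi=\max\{0,\ 1-\sigma_\lambda^2/(2M^2)\}. \tag{2}
$$

An *online method* knows these constants and is given $K_k$ and $b_k$ at time $k$. For each block, it evaluates the gradient of the current smooth term at one point, and then the proximal map of the current nonsmooth term at one point with any step size. It then outputs $v_k$. It may be randomized and may use all past answers in any measurable way. The algorithm of [1] is such a method. A method *with recall* may direct its calls to earlier problems instead, as in [10].

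Let $E_k=\|v_k-v_k^*\|$. The *peak error* is $\limsup_kE_k$, and the *RMS error* is $\limsup_T(\frac1T\sum_{k=1}^TE_k^2)^{1/2}$. The minimax value $\mathcal E_{\rm rms}$ is the infimum of all $c$ such that, in every dimension, some online method has RMS error at most $c$ almost surely on every sequence satisfying Assumptions 1 and 2. We define $\mathcal E_{\rm peak}\ge\mathcal E_{\rm rms}$ in the same way.

## III. Online Proximal-ADMM with Correction

Let $\Pi_k(v)=v-a^{-2}K_k^\top(K_kv-b_k)$, which is a gradient step on the quadratic term of the augmented Lagrangian. Starting from any $(v_0,\lambda_0)$, the algorithm performs

$$
\begin{aligned}
\tilde v_k&=\Pi_k(v_{k-1}),\\
\bar v_k&=\operatorname{prox}_{\alpha R_k}\big(\tilde v_k-\alpha\nabla F_k(\tilde v_k)+\alpha\theta K_k^\top\lambda_{k-1}\big),\\
\lambda_k&=\theta\lambda_{k-1}-\beta(K_k\bar v_k-b_k),\\
v_k&=\Pi_k\big(\bar v_k+\omega(\bar v_k-v_{k-1})\big).
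\end{aligned}\tag{3}
$$

The two blocks are updated in parallel, and no linear system is solved. The factor $\theta$ is the dual perturbation $1-\beta\gamma$ of [1]. The gradient is taken at $\tilde v_k$, in the manner of three-operator splitting [13].

The last line is the correction. It permits a long step of Peaceman–Rachford type with an energy function that does not involve $K_k$, so the matrices may change freely. If the output must lie in $\mathcal X_k\times\mathcal Y_k$, an additional projection achieves this without increasing the error.

To choose the parameters, put $L_\pm=(L\pm\mu)/2$. For $0<\epsilon<u$ with $L_+\epsilon>L_-u$, define

$$
\Phi(\epsilon,u)=\min_{\epsilon<r<u}\ \Gamma(r)^2\Big(\frac1{r^2-\epsilon^2}+\frac1{u^2-r^2}\Big),\qquad \Gamma(r)=r(L_+r-L_-u). \tag{4}
$$

The minimum is attained because the expression diverges at both endpoints. The function $\Phi$ is homogeneous of degree two. If $L=\mu$, the minimizer satisfies $2r^{-2}=\epsilon^{-2}+u^{-2}$, and

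$$
\Phi(\epsilon,u)=\frac{4\mu^2}{\epsilon^{-2}-u^{-2}}. \tag{5}
$$

Given a target radius $\epsilon>\underline\epsilon:=L_-\sigma/\mu$, set $u=\epsilon+\sigma$, let $r$ be a minimizer in (4), and take

$$
p=\frac{\Gamma(r)}{r^2-\epsilon^2},\quad q=\frac{\Gamma(r)}{u^2-r^2},\qquad
\alpha=\frac1{q+L_+},\quad \beta=\frac{p+q}{a^2},\quad \omega=\frac qp. \tag{6}
$$

The contraction factor will be

$$
\rho=\frac{Qu}{p^2\epsilon},\qquad\text{where}\quad Q=q^2+(p+q)\ell,\quad \ell=\frac{L_-r}{u}. \tag{7}
$$

Finally, for $s\in(0,1]$, define $J_s>0$ and $\theta_s$ by

$$
J_s^2-(1-s)J_s=s\sin^2\phi,\qquad \theta_s=\frac{s\cos\phi}{s+J_s}. \tag{8}
$$

In particular, $J_1=\sin\phi$ and $\theta_1=\cos\phi/(1+\sin\phi)$.

## IV. Convergence Analysis

Let $\epsilon^\star>\underline\epsilon$ be the solution of

$$
\boxed{\ \Phi(\epsilon^\star,\epsilon^\star+\sigma)=a^2M^2\sin\phi.\ } \tag{9}
$$

It exists and is unique by Lemma 1 in the Appendix. Put $\hat\epsilon=\epsilon^\star$ if $\sigma_\lambda\ge\sqrt2M$, and otherwise

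$$
\hat\epsilon=\epsilon^\star+(3/2)^{1/4}\sqrt{aM\sigma/\mu}.
$$

The first result is the tracking guarantee.

**Theorem 1.** Let Assumptions 1 and 2 hold, and run (3) with the parameters (6). Then $0<\rho<\epsilon/(\epsilon+\sigma)$. Set $C_0=E_0^2+a^2(\|\lambda_0-\lambda_0^*\|^2+M^2)/p^2$.

(i) If $\epsilon=\epsilon^\star$ and $\theta=\theta_1$, then for every $T\ge1$,
$$
\frac1T\sum_{k=1}^TE_k^2\le(\epsilon^\star)^2+\frac{C_0}{(1-\rho)T}.
$$

(ii) If $\epsilon=\hat\epsilon$ and $\theta=\theta_\rho$, then for every $k$,
$$
E_k^2\le\hat\epsilon^{\,2}+C_0\,\rho^k .
$$

The second result shows that $\epsilon^\star$ cannot be reduced.

**Theorem 2.** For all values of $\mu,L,a,M,\sigma,\sigma_\lambda$, the following hold.

(i) $\mathcal E_{\rm rms}=\epsilon^\star$. If $\sigma_\lambda\ge\sqrt2M$, then also $\mathcal E_{\rm peak}=\epsilon^\star$.

(ii) If $L=\mu$ and $\theta_1\ge\epsilon^\star/(\epsilon^\star+\sigma)$, the minimax RMS error of methods with recall is also $\epsilon^\star$.

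(iii) $\mathcal E_{\rm peak}\ge2^{-1/4}\sqrt{aM\sigma/\mu}-\sigma$, with or without recall.

The lower bounds hold already for sequences with $A_k\equiv A$, $AA^\top=a^2I$, $B_k\equiv0$ and $b_k\equiv0$.

Thus, once nonsmooth costs are allowed, neither full row rank nor slow variation of $A_k,B_k,b_k$ reduces the minimax RMS error. The next corollary gives the size of $\epsilon^\star$.

**Corollary 1.** Let $\kappa=L/\mu$ and $\Lambda=\big(a^2M^2\sigma\sin\phi/(2\mu^2)\big)^{1/3}$. Then

$$
\max\Big\{\frac{\kappa-1}2\sigma,\ \Lambda-\frac\sigma2\Big\}\le\epsilon^\star\le\frac{\kappa-1}2\sigma+\Lambda. \tag{10}
$$

If $\sigma$ and $\sigma_\lambda$ are both proportional to $\tau$ and $\tau\to0$, then, with or without recall,

$$
\mathcal E_{\rm rms}\sim\Big(\frac{a^2M\sigma\sigma_\lambda}{2\mu^2}\Big)^{1/3},\qquad
2^{-1/4}-o(1)\le\frac{\mathcal E_{\rm peak}}{\sqrt{aM\sigma/\mu}}\le(3/2)^{1/4}+o(1).
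$$

The sampling interval may allow more than one iteration. In the purely proximal case the answer remains exact.

**Corollary 2.** Let $L=\mu$, and allow $N$ successive proximal calls per block to the current problem at each time. The minimax RMS error is the positive root of

$$
\frac1{\epsilon^2}-\frac1{(\epsilon+\sigma)^2}=\frac{4N^2\mu^2}{a^2M^2\sin\phi}.
$$

If $\sigma_\lambda\ge\sqrt2M$, this root is also the minimax peak error.

The leading term $\Lambda$ persists under the weaker convexity hypothesis of [1].

**Corollary 3.** In Assumption 1, require $\mu$-strong convexity of $R_k+F_k$ instead of $F_k$. For each $\mu'\in(0,\mu)$, the parameters of (3) can be chosen so that its RMS error is at most

$$
\Big(\frac{\mu}{\mu'}\Big)^{2/3}\Lambda+\Big(1+\frac{L^2}{\mu'(\mu-\mu')}\Big)\frac\sigma2. \tag{11}
$$

If $\sigma_\lambda\ge\sqrt2M$, the same bound holds for the peak error.

*Remark 1 (comparison with [1]).* Suppose that all drifts in [1] are $O(\tau)$. The perturbed multiplier there equals $-\gamma^{-1}$ times the constraint residual. Its drift is estimated in [1] with $\gamma=1$; for general $\gamma$, the same argument gives $O(\tau/\gamma)$. The distance to the true solution is then $O(\tau/\gamma^2+\sqrt\gamma)$, which is of order $\tau^{1/5}$ for the best $\gamma$. If the perturbed multiplier is assumed to drift by $O(\tau)$, one gets $O(\tau/\gamma+\sqrt\gamma)$, hence $\tau^{1/3}$. The bound in [8, Theorem 3.2] leads to the latter trade-off.

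The drift hypothesis of [1] concerns the perturbed solutions. If it holds uniformly for small $\gamma$, as this tuning requires, then letting $\gamma\to0$ gives our drift hypothesis with $\sigma_\lambda=\infty$. For a single fixed $\gamma$, the two hypotheses concern different trajectories.

*Remark 2 (the optimal perturbation).* For slow multipliers, $1-\theta_1\sim\sigma_\lambda/M$, so the perturbation should equal their relative drift. If they may jump arbitrarily, then $\theta_1=0$ and the previous dual iterate is discarded. As $M\to0$, (10) reduces to $(\kappa-1)\sigma/2$. This is the error of online gradient descent in [10], measured after the update.

## V. Example of Application

Consider a simplified form of the multi-area dispatch problem in [1]. Inverter $i$ selects powers $(P_i,Q_i)$ in a time-varying convex set, at cost $3(P_{{\rm av},i}-P_i)^2+Q_i^2+0.1|Q_i|$. Linear balance equations, possibly redundant, couple the inverters. The multipliers are prices. They can jump when inverters saturate, even if the optimal set-points move slowly.

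Here $\mu=2$ and $L=6$. If the price vector has norm at most $M$, Theorem 1(ii) and (10) give

$$
\limsup_kE_k\le\sigma+\tfrac12(a^2M^2\sigma)^{1/3}.
$$

If it also moves by at most $\sigma_\lambda$ per step, then $\sin\phi\le\sigma_\lambda/M$. The tuning of Theorem 1(i) then has RMS error at most $\sigma+\frac12(a^2M\sigma\sigma_\lambda)^{1/3}$. Neither bound involves the smallest singular value of the network model.

## VI. Conclusion

A corrected proximal-ADMM attains the exact minimax RMS tracking error for (P1). It also attains the exact minimax peak error when the multipliers are only bounded. These values are worst cases over all dimensions, and the tuning uses the constants of the problem class. For slowly moving multipliers the sharp constant in the peak error remains open; our asymptotic bounds differ by the factor $3^{1/4}$. The exact value of recall outside Theorem 2(ii) is also open.

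## Appendix

### A. Proof of Theorem 1

We begin with the scalar function $\Psi(\epsilon)=\Phi(\epsilon,\epsilon+\sigma)$.

**Lemma 1.** The function $\Psi$ is an increasing bijection from $(\underline\epsilon,\infty)$ onto $(0,\infty)$. For $\epsilon>\underline\epsilon$ and $h>0$,

$$
\Psi(\epsilon+h)\ge\Psi(\epsilon)+\frac{2\mu^2h^2(\epsilon+h)}\sigma,\qquad
\frac{2\mu^2(\epsilon-\underline\epsilon)^3}\sigma\le\Psi(\epsilon)\le\frac{2\mu^2(\epsilon+\sigma/2)^3}\sigma. \tag{12}
$$

The parameters (6) and (7) satisfy

$$
p-q=2L_+-\frac{L_-u}r,\qquad p^2\epsilon^2-Qu^2=\Psi(\epsilon),\qquad 1-\frac{3\sigma}\epsilon\le\rho<\frac\epsilon u. \tag{13}
$$

*Proof.* Write $r=\epsilon+z$ with $0<z<\sigma$. The expression minimized in (4) is $(\mu(\epsilon-\underline\epsilon)+L_+z)^2G(\epsilon,z)$, where

$$
G=\frac1{1-(\epsilon/r)^2}+\frac1{(u/r)^2-1}
=\frac{u^2-\epsilon^2}{u^2+\epsilon^2-r^2-\epsilon^2u^2/r^2}\ge\frac{u+\epsilon}{u-\epsilon}\ge\frac{2\epsilon}\sigma.
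$$

The first form shows that $G$ increases with $\epsilon$ for fixed $z$. Both lower bounds in (12) follow. Since $\Gamma(r)\le\mu r^2$, the right side of (5) bounds $\Phi$ from above for every $L$. With $\epsilon u\le(\epsilon+\sigma/2)^2$, this gives the upper bound.

The minimized expression is continuous and diverges as $z\to0$ or $z\to\sigma$, locally uniformly in $\epsilon>\underline\epsilon$. Hence $\Psi$ is continuous. Its limit at $\underline\epsilon$ is at most $\inf_zL_+^2z^2G(\underline\epsilon,z)$, which is zero because $G(\underline\epsilon,z)=O(1/z)$ as $z\to0$. Together with (12), this proves bijectivity.

The derivative in $r$ of the expression in (4) is $2(p+q)\big(\Gamma'(r)-r(p-q)\big)$. It vanishes at a minimizer, which gives the first identity in (13). In particular, $(p-q)r^2=2\Gamma+L_-ur>0$. Also,

$$
\Psi=(p+q)\Gamma=p^2(r^2-\epsilon^2)+q^2(u^2-r^2). \tag{14}
$$

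Therefore $p^2\epsilon^2-q^2u^2=(p^2-q^2)r^2-\Psi=\Psi+(p+q)L_-ur$. This is the second identity, and it implies $\rho<\epsilon/u$. Finally, (14) and $q<p$ give $\Psi\le p^2(u^2-\epsilon^2)$. Thus $Qu^2\ge p^2(2\epsilon^2-u^2)$, and $\rho\ge2\epsilon/u-u/\epsilon\ge1-3\sigma/\epsilon$. ∎

The next lemma describes one iteration on a fixed problem.

**Lemma 2.** For every $\theta$, the iterates satisfy

$$
p^2E_k^2+a^2\|\lambda_k-\lambda_k^*\|^2\le Q\|v_{k-1}-v_k^*\|^2+a^2\|\theta\lambda_{k-1}-\lambda_k^*\|^2. \tag{15}
$$

*Proof.* Put $K=K_k$ and $H=I-K^\top K/a^2$, so that $0\preceq H\preceq I$. Write $\|z\|_H^2=z^\top Hz$, and let

$$
e=v_{k-1}-v_k^*,\qquad \bar e=\bar v_k-v_k^*,\qquad d=\theta\lambda_{k-1}-\lambda_k^*.
$$

Then $\tilde v_k-v_k^*=He$. The map $\nabla F_k-L_+I$ is $L_-$-Lipschitz. Hence $w=\nabla F_k(\tilde v_k)-\nabla F_k(v_k^*)$ satisfies $\|w-L_+He\|\le L_-\|e\|$.

The optimality condition of the proximal step, (1), and monotonicity of $\partial R_k$ give

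$$
\langle\alpha^{-1}(He-\bar e)-w+K^\top d,\ \bar e\rangle\ge0.
$$

Since $\alpha^{-1}=q+L_+$, it follows that

$$
(q+L_+)\|\bar e\|^2\le q\langle He,\bar e\rangle+L_-\|e\|\|\bar e\|+\langle d,K\bar e\rangle.
$$

Using $2\|e\|\|\bar e\|\le\frac ru\|e\|^2+\frac ur\|\bar e\|^2$ and the first identity in (13), we obtain

$$
(p+q)\|\bar e\|^2\le2q\langle He,\bar e\rangle+\ell\|e\|^2+2\langle d,K\bar e\rangle. \tag{16}
$$

The dual step reads $\lambda_k-\lambda_k^*=d-\beta K\bar e$. Expanding the square and applying (16),

$$
\begin{aligned}
a^2\|\lambda_k-\lambda_k^*\|^2
&=a^2\|d\|^2-2(p+q)\langle d,K\bar e\rangle+(p+q)^2\big(\|\bar e\|^2-\|\bar e\|_H^2\big)\\
&\le a^2\|d\|^2+(p+q)\ell\|e\|^2+2q(p+q)\langle He,\bar e\rangle-(p+q)^2\|\bar e\|_H^2\\
&=a^2\|d\|^2+(p+q)\ell\|e\|^2+q^2\|e\|_H^2-\|(p+q)\bar e-qe\|_H^2.
\end{aligned}
$$

The correction step gives $p(v_k-v_k^*)=H((p+q)\bar e-qe)$. Now $H^2\preceq H\preceq I$ yields (15). ∎

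It remains to account for the motion of the multipliers.

**Lemma 3.** Let $s\in(0,1]$ and $\theta=\theta_s$. Put

$$
\chi=\frac{s(1-\theta)}{s-\theta^2},\qquad m_k=M^2-\|\lambda_k^*\|^2,\qquad W_k=\|\lambda_k-\lambda_k^*\|^2+\chi m_k.
$$

Then $0<\chi\le1$, $J_s\le1-s+\sin\phi$, and

$$
\|\theta\lambda_{k-1}-\lambda_k^*\|^2+\chi m_k\le sW_{k-1}+J_sM^2. \tag{17}
$$

*Proof.* Write $J=J_s$. From (8), $1-s<J\le1-s+\sin\phi$. Hence $0\le\theta<s$, which gives the bounds on $\chi$. Equation (8) also gives $(1-J)(s+J)=s\cos^2\phi$, so $\theta\cos\phi=\theta^2(1+J/s)=1-J$. Consequently,

$$
1+\theta^2-2\theta\cos\phi=J(1-\theta^2/s).
$$

Let $z=\theta\lambda_{k-1}^*-\lambda_k^*$. By (2), $\theta\|\lambda_k^*-\lambda_{k-1}^*\|^2\le2\theta M^2(1-\cos\phi)$; when $\phi=\pi/2$, this holds because $\theta=0$. Therefore

$$
\begin{aligned}
\|z\|^2&=\theta\|\lambda_k^*-\lambda_{k-1}^*\|^2+(1-\theta)\|\lambda_k^*\|^2-\theta(1-\theta)\|\lambda_{k-1}^*\|^2\\
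&\le(1-\theta^2/s)\big(JM^2-\chi m_k+\theta\chi m_{k-1}\big).
\end{aligned}
$$

The Cauchy–Schwarz inequality gives

$$
\|\theta(\lambda_{k-1}-\lambda_{k-1}^*)+z\|^2\le s\|\lambda_{k-1}-\lambda_{k-1}^*\|^2+\frac{\|z\|^2}{1-\theta^2/s}.
$$

Combining the two estimates, with $\theta\le s$ and $m_{k-1}\ge0$, proves (17). ∎

We now prove the theorem. By convexity of the square,

$$
\|v_{k-1}-v_k^*\|^2\le(E_{k-1}+\sigma)^2\le u(E_{k-1}^2/\epsilon+\sigma).
$$

Thus $Q\|v_{k-1}-v_k^*\|^2\le\rho p^2(E_{k-1}^2-\epsilon^2)+Qu^2$. Insert this and (17) into (15). Whenever

$$
p^2\epsilon^2-Qu^2\ge a^2M^2J_s, \tag{18}
$$

we obtain

$$
p^2(E_k^2-\epsilon^2)+a^2W_k\le\rho\,p^2(E_{k-1}^2-\epsilon^2)+s\,a^2W_{k-1}. \tag{19}
$$

For (i), take $s=1$. Then (18) holds with equality by (9) and (13). Summing (19) gives

$$
(1-\rho)\sum_{k=1}^T(E_k^2-\epsilon^2)\le\rho(E_0^2-E_T^2)+a^2W_0/p^2\le C_0.
$$

For (ii), take $s=\rho$. If $\phi=\pi/2$, then $J_\rho=1$ and (18) again holds with equality. Otherwise let $h=\hat\epsilon-\epsilon^\star$, so that $2\mu^2h^4=3a^2M^2\sigma^2$. By (12), (13) and $\hat\epsilon\ge h$,

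$$
\Psi(\hat\epsilon)\ge a^2M^2\Big(\sin\phi+\frac{3\sigma}{\hat\epsilon}\Big)\ge a^2M^2(\sin\phi+1-\rho)\ge a^2M^2J_\rho.
$$

So (18) holds in both cases. Iterating (19) and using $W_k\ge0$ completes the proof. ∎

### B. Proof of Theorem 2

Theorem 1 supplies the upper bounds. The lower bounds use three known devices: a solution that advances along a chain of coordinates [10], hard instances built from convex combinations of prescribed points [16], and random orthonormal frames [17].

Let $x=(x',x'')\in\mathbb R^D\times\mathbb R^D$, $Ax=ax''$, $B=0$ and $b=0$. The second block has cost $\frac\mu2y^2$ and plays no further role. We identify multipliers with vectors in the second factor.

A *frame* consists of orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{T+1}$ in the first factor and $\mathbf h_1,\dots,\mathbf h_T$ in the second. Let $P_j$ be the orthogonal projector onto the span of the frame vectors with index at least $j$.

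**Lemma 4.** Let $x^*=\sum_j\xi_j\mathbf e_j$ with all $\xi_j>0$, and $\lambda^*=\sum_j\zeta_j\mathbf h_j$ with all $\zeta_j\ge0$. Let $\mathcal I\subset\{1,\dots,T\}$ be nonempty, and a singleton unless $L=\mu$. Suppose that

$$
\Phi\big(\|P_{j+1}x^*\|,\|P_jx^*\|\big)<a^2\zeta_j^2\qquad(j\in\mathcal I), \tag{20}
$$

where the arguments lie in the domain of $\Phi$. Then there are a compact convex set $C$, a function $F$ as in Assumption 1, and a number $\eta>0$ independent of the frame, with the following properties.

(a) The pair $(x^*,\lambda^*)$ satisfies (1) when $R$ is the indicator of $C$.

(b) If $j\in\mathcal I$ and $\|P_jx\|\le\eta\|x\|$, then $\nabla F(x)$ is given by a formula that involves no frame vector, and $\operatorname{proj}_C(x)$ by a formula that involves only those of index at most $j$.

*Proof. Construction.* For $j\in\mathcal I$, let $u=\|P_jx^*\|$ and $\epsilon=\|P_{j+1}x^*\|$, so that $\xi_j^2=u^2-\epsilon^2$. Let $r$ be a minimizer in (4). We suppress the dependence of these three numbers on $j$. Define

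$$
\nu_j=\frac{\sqrt{(u^2-r^2)(r^2-\epsilon^2)}}{\xi_j},\qquad
o_j=\frac{u^2-r^2}{\xi_j}\mathbf e_j-\nu_j\mathbf h_j,\qquad
z_j=\sum_{i<j}\xi_i\mathbf e_i+o_j.
$$

Then $\|o_j\|^2=\langle o_j,x^*\rangle=u^2-r^2$. It follows that

$$
\langle o_j,x^*-z_j\rangle=0,\quad \|z_j-x^*\|=r,\quad \langle x^*,z_j-x^*\rangle=-r^2,\quad \|z_j\|\le\|x^*\|. \tag{21}
$$

Since $\Phi(\epsilon,u)=\Gamma(r)^2/\nu_j^2$, condition (20) says that $a\zeta_j\nu_j>\Gamma(r)$.

Put $w=L_-\big(P_jx^*+\frac ur(z_j-x^*)\big)$. This is unambiguous, because $w=0$ when $L=\mu$. By (21),

$$
\langle2L_-x^*,w\rangle=\|w\|^2,\qquad \langle w,z_j-x^*\rangle=L_-(ur-r^2). \tag{22}
$$

For small $\delta>0$, set $\delta_j=(T+1-j)\delta$ and $z_{T+1}=x^*$. With $\mathbb B$ denoting a closed ball, let

$$
C=\operatorname{conv}\bigcup_{j\in\mathcal I\cup\{T+1\}}\mathbb B(z_j,\delta_j),\qquad
S=\operatorname{conv}\big(\mathbb B(0,\delta)\cup\{w\}\big).
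$$

Define $F$ by $\nabla F(x)=\mu x+\operatorname{proj}_S(2L_-x)$. The projection onto $S$ is the 1-Lipschitz gradient of a convex function. Hence $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

*Proof of (a).* As $\delta\to0$, the set $S$ decreases to the segment $[0,w]$. By (22), $\operatorname{proj}_S(2L_-x^*)\to w$. Hence, for $j\in\mathcal I$,

$$
\langle\nabla F(x^*)-A^\top\lambda^*,z_j-x^*\rangle\ \longrightarrow\ -\mu r^2+L_-(ur-r^2)+a\zeta_j\nu_j=a\zeta_j\nu_j-\Gamma(r)>0.
$$

For small $\delta$, therefore, $\langle\nabla F(x^*)-A^\top\lambda^*,x-x^*\rangle\ge0$ on each ball, and thus on $C$. Since $Ax^*=0$, this is (1). By rotational invariance, $\delta$ can be fixed independently of the frame.

*Proof of (b).* The vector $w$ lies in the range of $P_j$. If $\eta\|w\|\le\delta$, then $\langle x,w\rangle\le\delta\|x\|$. So $2L_-x$ has the same projection onto $S$ as onto $\mathbb B(0,\delta)$, which proves the claim about the gradient.

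Let $C_j$ be the convex hull of the balls with indices $i\in\mathcal I$, $i\le j$, and let $x^\circ=\operatorname{proj}_{C_j}(x)$. We show that $x^\circ=\operatorname{proj}_C(x)$. We may assume $x\ne x^\circ$. Let $n$ be the unit vector in the direction $x-x^\circ$.

The point $x^\circ$ maximizes $\langle n,\cdot\rangle$ over $C_j$, so it is a convex combination of the points $z_i+\delta_in$ with $i\le j$. Thus $x=\bar z+mn$, where $m\ge\delta$ and $\bar z$ is a convex combination of these $z_i$.

Take $l\in\mathcal I\cup\{T+1\}$ with $l>j$. The vector $z_l-z_j$ lies in the range of $P_j$, so it is orthogonal to $z_i$ for $i<j$. It is also orthogonal to $z_j$ by (21), because $z_l$ and $x^*$ have the same components along $\mathbf e_j$ and $\mathbf h_j$. Consequently, for small $\eta$,

$$
\langle n,z_l-z_j\rangle=\frac{\langle P_jx,z_l-z_j\rangle}m\le2\eta\|x^*\|\Big(1+\frac{\|x^*\|}\delta\Big)\le\delta.
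$$

It follows that $\langle n,z_l\rangle+\delta_l\le\langle n,z_j\rangle+\delta_j\le\langle n,x^\circ\rangle$. So $x^\circ$ maximizes $\langle n,\cdot\rangle$ over all of $C$, and it is the projection of $x$ onto $C$. ∎

We now assemble these problems into a time-varying sequence.

*One episode.* Choose numbers with $\epsilon_0=0$ and $0<\epsilon_k<u_k:=\epsilon_{k-1}+\sigma$ for $k=1,\dots,T$. Define unit vectors $\mathbf n_k$ and solutions $x_k^*$ by

$$
\mathbf n_{T+1}=\mathbf e_{T+1},\qquad u_k\mathbf n_k=\sqrt{u_k^2-\epsilon_k^2}\,\mathbf e_k+\epsilon_k\mathbf n_{k+1},\qquad x_k^*=\sigma\sum_{i=1}^k\mathbf n_i.
$$

Starting from $x_0^*=0$, the solution moves by exactly $\sigma$ per step. For $k\ge1$, its coefficients along all the $\mathbf e_j$ are positive. Induction gives $P_kx_k^*=u_k\mathbf n_k$. Hence, for $k\le j\le T$,

$$
\big(\|P_{j+1}x_k^*\|,\|P_jx_k^*\|\big)=c_{kj}\,(\epsilon_j,u_j),\qquad c_{kj}=\prod_{i=k}^{j-1}\frac{\epsilon_i}{u_{i+1}}\le1. \tag{23}
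$$

Suppose that multipliers $\lambda_1^*,\dots,\lambda_T^*$ obey the bounds in Assumption 2, and that each pair $(x_k^*,\lambda_k^*)$ satisfies (20) with $\mathcal I=\{k\}$. For methods with recall, take $L=\mu$ and $\mathcal I=\{k,\dots,T\}$ instead. Lemma 4 then defines the problem at time $k$. Fix $\eta>0$ small enough for all $T$ problems, and draw the frame uniformly at random.

Consider an auxiliary run in which the calls at time $k$ are always answered by the formulas of Lemma 4(b) with $j=k$. In this run, both query points at time $k$ depend only on frame vectors of index less than $k$. The output at time $k$ depends only on those of index at most $k$.

Given the vectors of index less than $j$, each remaining frame vector is uniform on the unit sphere of a subspace of dimension at least $D-T$. So a point $x$ determined by the former vectors satisfies, by Markov's inequality,

$$
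\Pr\big(\|P_jx\|>\eta\|x\|\big)\le\frac{2T+1}{\eta^2(D-T)}.
$$

Apply this to the $2T$ queries with $j=k$, and to the $T$ outputs with $j=k+1$. For large $D$, with probability at least $1-\eta$, none of these events occurs. In that case the actual run coincides with the auxiliary run, by induction over the calls. Its outputs then satisfy

$$
E_k\ge\|P_{k+1}(x_k-x_k^*)\|\ge\epsilon_k-\eta\,(E_k+\|x_k^*\|),\qquad k=1,\dots,T. \tag{24}
$$

*Repeating the episode.* We use independent frames for successive episodes. Between episodes we present problems with $F=\frac\mu2\|\cdot\|^2$ and $C=\{x^*\}$, where $Ax^*=0$. Every vector is a multiplier for such a problem. We move $x^*$ along a segment to $0$, and the multiplier along a segment to its next starting value. This takes $\lceil\|x_T^*\|/\sigma\rceil+\lceil2M/\sigma_\lambda\rceil$ steps and respects Assumption 2. The data of these problems do not depend on the next frame.

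Given the past, each episode satisfies (24) with probability at least $1-\eta$. By the strong law for bounded martingale differences, such episodes have lower density at least $1-\eta$ almost surely. By Fubini's theorem, there is a fixed sequence of frames for which this holds almost surely over the randomness of the method. It remains to choose the $\epsilon_k$ and the multipliers.

*Proof of (i) and (ii).* Put $u^\star=\epsilon^\star+\sigma$ and $\varsigma=\epsilon^\star/u^\star$. With the convention $0^0=1$, take

$$
\epsilon_k=(1-\varsigma^k)\epsilon^\star,\qquad \lambda_k^*=M\sqrt{\sin\phi}\,\sum_{j=1}^T\theta_1^{|j-k|}\,\mathbf h_j.
$$

Then $u_k=(1-\varsigma^k)u^\star$. We have $\sin\phi=(1-\theta_1^2)/(1+\theta_1^2)$ and $\cos\phi=2\theta_1/(1+\theta_1^2)$. Extending the sums of squares to all $j\in\mathbb Z$ gives

$$
\|\lambda_k^*\|^2\le M^2\sin\phi\,\frac{1+\theta_1^2}{1-\theta_1^2}=M^2,
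$$

$$
\|\lambda_k^*-\lambda_{k-1}^*\|^2\le M^2\sin\phi\,\frac{2(1-\theta_1)^2}{1-\theta_1^2}=2M^2(1-\cos\phi)\le\sigma_\lambda^2.
$$

The pair in (23) equals $(1-\varsigma^k)\varsigma^{j-k}(\epsilon^\star,u^\star)$. By (9) and homogeneity, condition (20) becomes

$$
(1-\varsigma^k)\,\varsigma^{j-k}<\theta_1^{\,j-k}.
$$

This always holds for $j=k$. It holds for all $j\ge k$ if $\theta_1\ge\varsigma$, which is the hypothesis of (ii).

Moreover, $\|x_T^*\|^2=\sum_{k<T}(u_k^2-\epsilon_k^2)+u_T^2\le T(u^\star)^2$. So the transitions take $O(\sqrt T)$ steps. By (24), the squared RMS error is almost surely at least

$$
\frac{1-\eta}{(1+\eta)^2}\cdot\frac{\sum_{k=1}^T(\epsilon_k-\eta\|x_k^*\|)_+^2}{T+O(\sqrt T)}.
$$

Letting $\eta\to0$ and then $T\to\infty$ gives $(\epsilon^\star)^2$. Since the peak error is at least the RMS error, (i) and (ii) follow.

*Proof of (iii).* Problems with $L=\mu$ belong to the class for every larger $L$, so we may take $L=\mu$. Let

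$$
T=\Big\lfloor8^{1/4}\sqrt{aM/(\mu\sigma)}\Big\rfloor-1.
$$

If $T<1$, the claimed bound is negative. Otherwise take $\epsilon_k=k\sigma/2$, so that $u_k=(k+1)\sigma/2$. By (5),

$$
\Phi(\epsilon_j,u_j)=\mu^2\sigma^2\,\frac{j^2(j+1)^2}{2j+1}<\frac{\mu^2\sigma^2}2\Big(j+\frac12\Big)^3=:a^2\zeta_j^2.
$$

Use the constant multiplier $\lambda_k^*=\sum_j\zeta_j\mathbf h_j$. Its squared norm is at most $\mu^2\sigma^2(T+1)^4/(8a^2)\le M^2$. Since $c_{kj}\le1$, condition (20) holds for all $j\ge k$. Applying (24) at $k=T$ and letting $\eta\to0$ gives the lower bound $T\sigma/2\ge2^{-1/4}\sqrt{aM\sigma/\mu}-\sigma$. ∎

### C. Proof of Corollary 1

The bounds (10) follow from (9), (12) and $\epsilon^\star>\underline\epsilon$. If both drifts are proportional to $\tau$, then $\sin\phi\sim\sigma_\lambda/M$. Hence $\epsilon^\star\sim\Lambda=\Theta(\tau^{2/3})$ for every fixed $L$. The claims about the peak error follow from Theorems 1(ii) and 2(iii).

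For the RMS error with recall, restrict to the subclass $L=\mu$. We have $1-\theta_1=O(\tau)$, whereas $\sigma/(\epsilon^\star+\sigma)=\Theta(\tau^{1/3})$. So Theorem 2(ii) applies for small $\tau$. ∎

### D. Proof of Corollary 2

For $L=\mu$, the proof of Lemma 2 is valid for every $q>0$, with $p=q+2\mu$, $Q=q^2$, and $\alpha,\beta,\omega$ as in (6). At each time, perform $N$ iterations with the successive values $q,\ q+2\mu,\ \dots,\ q+2(N-1)\mu$. Apply the factor $\theta$ only in the first iteration, and replace it by $1$ in the others.

The $N$ inequalities (15) telescope to (15) with $p=q+2N\mu$ and $Q=q^2$. With $q=2N\mu\epsilon^2/(u^2-\epsilon^2)$, this is the one-step inequality for the modulus $N\mu$. The upper bounds follow as in Theorem 1.

For the lower bound, use the episode of Theorem 2(i), with $\epsilon^\star$ replaced by the stated root, and split each index $k\le T$ into $N$ consecutive indices. Replace $\mathbf h_k$ by the normalized sum of $N$ frame vectors. Replace $\mathbf e_k$ by a unit combination of $N$ frame vectors with positive weights. Choose the weights so that the inverse squared norms of the successive tails of $x_k^*$ pass from $u_k^{-2}$ to $\epsilon_k^{-2}$ in $N$ equal increments.

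Let $\mathcal I$ be this block of indices. By (5), the left side of (20) is multiplied by $N$, while the right side is divided by $N$. So (20) is the condition already verified, with $N\mu$ in place of $\mu$. The probabilistic argument applies with one index for each proximal call. ∎

### E. Proof of Corollary 3

Let $\epsilon$ be the number (11), and put $u=\epsilon+\sigma$ and $\Lambda'=(\mu/\mu')^{2/3}\Lambda$. Take

$$
\ell=\frac{L^2}{2(\mu-\mu')},\qquad t=\frac{2\mu'\epsilon^2}{u^2-\epsilon^2},\qquad \alpha=\frac1t,\qquad p=t+2\mu',\qquad q=t-\ell,
$$

with $\beta=(p+q)/a^2$, $\omega=q/p$ and $\theta=\theta_1$. Since $t\ge\mu'(\epsilon-\sigma/2)/\sigma$, we have $q\ge\mu'\Lambda'/\sigma>0$.

In the notation of Lemma 2, strong monotonicity of $\partial R_k+\nabla F_k$ gives

$$
\mu\|\bar e\|^2\le t\langle He-\bar e,\bar e\rangle+\langle d,K\bar e\rangle+L\|\bar e-He\|\|\bar e\|.
$$

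The last term is at most $(\mu-\mu')\|\bar e\|^2+\frac\ell2\|\bar e-He\|^2$. Expanding the square yields (16). Hence (15) holds with $Q=q^2+(p+q)\ell=t^2+2\mu'\ell$. Since $p=tu^2/\epsilon^2$,

$$
p^2\epsilon^2-Qu^2=2\mu'u^2q\ge\frac{2\mu'^2\Lambda'^3}\sigma=a^2M^2\sin\phi.
$$

Thus $\rho=Qu/(p^2\epsilon)<1$, and (18) holds for $s=1$. If $\phi=\pi/2$, it also holds for $s=\rho$, and $\theta_\rho=\theta_1=0$. The conclusions follow from (19). ∎

## References

[1] Y. Zhang, E. Dall'Anese, and M. Hong, "Online proximal-ADMM for time-varying constrained convex optimization," arXiv:2005.03267, 2020.

[2] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, 2020.

[3] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, vol. 62, 2014.

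[4] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338, 2017.

[5] J. Koshal, A. Nedić, and U. V. Shanbhag, "Multiuser optimization: Distributed algorithms and error analysis," *SIAM J. Optim.*, vol. 21, 2011.

[6] A. Bernstein, E. Dall'Anese, and A. Simonetto, "Online primal-dual methods with measurement feedback for time-varying convex optimization," arXiv:1804.05159, 2018.

[7] N. Bastianello, A. Simonetto, and R. Carli, "Distributed prediction-correction ADMM for time-varying convex optimization," arXiv:2009.08335, 2020.

[8] Y. Tang, E. Dall'Anese, A. Bernstein, and S. Low, "Running primal-dual gradient method for time-varying nonconvex problems," arXiv:1812.00613, 2018.

[9] M. Vaquero and J. Cortés, "On the regularization of primal-dual dynamics in time-dependent nonconvex optimization," arXiv:2610.19916, 2026.

[10] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

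[11] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[12] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[13] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, vol. 25, 2017.

[14] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," arXiv:1808.02901, 2018.

[15] G. M. Chari, U. Jang, E. K. Ryu, and B. Açıkmeşe, "Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions," preprint (cited from memory; not used in the proofs).

[16] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740, 2021.

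[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.
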